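# Online and Consistent Correlation Clustering on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlation clustering asks for a partition of a signed graph that contradicts as little edge weight as possible. In the online version with recourse the graph grows over time, the partition has to be good at every step, and each node should change cluster only rarely. Cohen-Addad, Lattanzi, Maggiori and Parotsidis obtained a constant competitive ratio with logarithmic recourse when every pair of nodes carries a sign and all weights are equal. We remove both assumptions. For arbitrary weighted graphs, under arrivals of nodes or edges, we give a randomized polynomial-time algorithm that is $O(\log n)$-competitive against an oblivious adversary. The expected number of cluster changes of each node, over the entire input, is polylogarithmic in $n$ and the total weight. The ratio matches the best known offline approximation. We also show that on general graphs a deterministic algorithm with constant ratio needs polynomial recourse, even with unit weights and unlimited running time.

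## 1. Introduction

Many clustering tasks begin with pairwise evidence that two items do or do not belong together. Correlation clustering (Bansal et al., 2004) records this evidence in a weighted graph with positive and negative edges. It minimizes the weight of the positive edges between clusters plus that of the negative edges inside clusters.

Complete graphs with unit weights admit constant-factor approximations. In practice, however, most pairs are never compared, and some comparisons are more reliable than others. For such general graphs the best known polynomial-time ratio is $O(\log n)$. This is also the integrality gap of the standard relaxation, and improving it would improve the approximation of minimum multicut (Charikar et al., 2005; Demaine et al., 2006).

When the data arrive over time, the clustering should also be stable. Irrevocable decisions force a competitive ratio of $\Omega(n)$ (Mathieu et al., 2010). Cohen-Addad et al. (2022) therefore allowed nodes to be reassigned. They proved that on complete unweighted graphs, $\Theta(\log n)$ reassignments per node are necessary and sufficient for a constant ratio.

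Later work treats complete graphs with metric weights (Davies et al., 2026), consensus clustering (Azgor et al., 2026), and update time on complete graphs (Cao et al., 2026). All of these results have information about every pair of nodes. For general graphs, the closest earlier result we know is the online multicut algorithm of Alon et al. (2006). It has a polylogarithmic ratio and only splits clusters, but it needs all positive edges in advance.

The general case lacks the structure used by Cohen-Addad et al. (2022). Their clusters are near-cliques, and a reassignment is paid for by a constant-factor growth in cluster size. In a general graph a good cluster can be a long path, and a few new edges can force many distant nodes to move. It is therefore not clear that the recourse of a node can be bounded by anything much smaller than the length of the input.

**Our contributions.** We show that polylogarithmic recourse per node is enough to match the best known offline ratio on every graph. Let $W$ bound the total edge weight.

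> **Theorem 1.** There is a randomized polynomial-time online algorithm for correlation clustering on general weighted graphs with the following guarantees for every input sequence fixed in advance. At every time, its expected cost is $O(\log n)$ times the optimum. The expected recourse of every node is $O(\log^{16}(nW))$.

We have not optimized the exponent. The algorithm deterministically maintains a fractional clustering and uses randomness only to round it.

Our second result shows that the deterministic guarantee of Cohen-Addad et al. (2022) fails once pairs may be left unsigned.

> **Theorem 2.** On general graphs with unit weights and node arrivals, every deterministic $c$-competitive algorithm has recourse at least $\frac16\lfloor n^{\Omega(1/c)}/(400c)\rfloor$, regardless of its running time. In particular, polylogarithmic recourse requires $c=\Omega(\log n/\log\log n)$. The same holds for randomized algorithms against an adaptive adversary.

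The two theorems concern different adversaries, so Theorem 2 does not prove that the ratio in Theorem 1 is optimal.

Several of our tools come from earlier work:

- Regularizing a relaxation to make it stable appears in Buchbinder et al. (2014), Kumabe & Yoshida (2023) and Liu et al. (2024).
- Our rounding uses exponential clocks (Kleinberg & Tardos, 2002; Buchbinder et al., 2013), in a form close to the decomposition of Miller et al. (2013).
- The potential in Lemma 3 is modelled on decompositions whose clusters are well connected to their own boundary (Räcke, 2002; Goranci et al., 2021).
- Exponential node weights turn an average bound into a bound for each node, as in online load balancing (Aspnes et al., 1997).

The new ingredient is a multi-scale smoothing procedure whose losses add up over the scales instead of multiplying.

## 2. Problem Definition

Let $V$ be a set of $n\ge2$ nodes. At each time $t$ a nonempty batch of signed edges arrives. Parallel edges are allowed. The weights $w_e$ are positive integers of total at most $W$, so there are at most $W$ time steps. We write $E_t^+$ and $E_t^-$ for the positive and negative edges present at time $t$. Node arrivals are a special case, in which a node is isolated until it arrives.

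After each batch the algorithm outputs an *assignment function* $f_t$ from nodes to cluster ids, of cost

$$\mathrm{cost}(f_t)=\sum_{\substack{e=uv\in E_t^+\\ f_t(u)\ne f_t(v)}}w_e+\sum_{\substack{e=uv\in E_t^-\\ f_t(u)= f_t(v)}}w_e .$$

The minimum possible cost is $\mathrm{OPT}_t$. An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{cost}(f_t)]\le c\cdot\mathrm{OPT}_t$ for all $t$. The *recourse* of a node $u$ is the number of times $t$ with $f_t(u)\neq f_{t-1}(u)$.

We assume that $n$ and $W$ are known. Otherwise we keep estimates, and square an estimate and restart whenever it is exceeded. This multiplies the ratio by a constant and the recourse by $O(\log\log(nW))$.

Put $L=\lceil\log_2(nW)\rceil$ and $N=2^L$. By enlarging $W$ we may assume that $L$ exceeds a large absolute constant. All hidden constants are absolute.

Fractional clusterings are matrices $y\in\mathbb R^{V\times V}$, where $y(u,\ell)$ is the amount of id $\ell$ held by node $u$. We write $y(u)$ for row $u$. For node weights $\mu$ define

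$$\|y\|_\mu=\sum_u\mu(u)\|y(u)\|_1,\qquad \mathrm{TV}_t(y)=\sum_{e=uv\in E_t^+}w_e\|y(u)-y(v)\|_1 .$$

Distance to a set in the norm $\|\cdot\|_\mu$ is denoted by $\mathrm{dist}_\mu$. Inequalities between matrices, and the positive part $(\cdot)_+$, are entrywise. Let $\mathcal Y$ be the set of nonnegative matrices with all row sums at most 2.

## 3. Algorithm

This section describes the algorithm and outlines its analysis. Complete proofs are in the appendix.

**Phases.** For a pseudometric $d:V\times V\to[0,1]$ let

$$\mathrm{lp}_t(d)=\sum_{e\in E_t^+}w_ed(e)+\sum_{e\in E_t^-}w_e(1-d(e)).$$

Its minimum $\mathrm{LP}_t$ is nondecreasing in $t$ and is at most $\mathrm{OPT}_t$.

As long as no negative edge lies inside a connected component of $E_t^+$, we output these components, at cost zero. When two components merge, the smaller takes the id of the larger. This gives recourse at most $\log_2 n$.

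Afterwards $\mathrm{LP}_t\ge1$, by the triangle inequality. A *phase* is a maximal time interval in which $K/2<\mathrm{LP}_t\le K$ for a fixed power of two $K\in[1,N]$. There are at most $L+1$ phases, and each starts from scratch. From now on we fix one phase and set

$$\beta=4\ln(8n),\quad \kappa=\frac{\beta K}{L},\quad \lambda=1+\frac1{4L},\quad r_j=4L^{-6j},\quad \psi(z)=|z|^{1+1/L}.$$

Let $h$ be the least index with $r_h\le N^{-2}$. Then

$$h=O(L/\log L),\quad h+1\le L,\quad \lambda^{2h}<2,\quad r_h\ge N^{-3},\quad 1/L\le\kappa\le 3N .$$

**Node weights.** The algorithm keeps *centers* $x^1,\dots,x^h\in\mathcal Y$, and we set $x^0=0$. Let $m_t(u)$ be the total $\ell_1$-distance travelled by the row $x^h(u)$ in this phase before time $t$. The weight of $u$ is

$$\mu_t(u)=\tfrac1n\,2^{\lfloor m_t(u)/L^{14}\rfloor}.$$

These weights are nondecreasing. We will prove that their sum never exceeds 2.

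**The guide.** Put $Z_u(d)=\sum_{\ell\in V}e^{-\beta d(u,\ell)}$. Let $d_t$ minimize, over pseudometrics with values in $[0,1]$, the convex function

$$\Phi_t(d)=\mathrm{lp}_t(d)+\sum_{e\in E_t^+}w_e\psi(d(e))+\frac KL\sum_u\mu_t(u)\ln Z_u(d).$$

The *guide* is the matrix $p_t(u,\ell)=e^{-\beta d_t(u,\ell)}/Z_u(d_t)$. The *bands* around it, and its *drift* between times $s\le t$, are

$$B_k(p_t)=\{y:\lambda^{-k}p_t\le y\le\lambda^kp_t\},$$

$$\delta(s,t)=\mu_t(V)-\mu_s(V)+\|(p_s-\lambda p_t)_+\|_{\mu_s}+\|(p_t-\lambda p_s)_+\|_{\mu_s}.$$

Note that $B_k(p_t)\subseteq\mathcal Y$ for $k\le 2h$.

**Periods and excess.** A phase is divided into *periods*. A period that starts at time $s$ fixes an allowance $a_e=\min\{1,2\beta d_s(e)\}$ for each $e\in E_s^+$. Positive edges that arrive later in the period get $a_e=0$. Let $\nu(u)=\sum_{e\ni u}w_ea_e$, which is constant during the period.

The *excess* of a matrix is its variation across edges beyond these allowances:

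$$X_t(y)=\sum_{e=uv\in E_t^+}w_e\sum_\ell\max\{0,\ (1-a_e)y(u,\ell)-y(v,\ell),\ (1-a_e)y(v,\ell)-y(u,\ell)\}.$$

**Levels.** The *admissible set* of level $j$ is

$$\mathcal A_t^j=\{y\in B_{2j}(p_t):X_t(y)\le(j+1)\kappa\}.$$

Level $j$ maintains the invariant

$$\mathrm{dist}_{\mu_t}(x^j,\mathcal A_t^j)\le r_j.\tag{$I_j$}$$

Each level $j\geq1$ divides time into *blocks*. If its current block started at time $\sigma=\sigma_j$, its *candidate set* is

$$\mathcal S_t^j=\Big\{y\in\mathcal Y:\ X_t(y)\le(j+\tfrac18)\kappa,\ \ \|y-x^{j-1}\|_{\mu_t}\le2r_{j-1},\ \ \mathrm{dist}_{\mu_\sigma}\big(y,B_{2j-1}(p_\sigma)\big)\le \tfrac{r_j}4\Big\}.$$

A new center is a candidate that minimizes

$$\mathcal R_t(y)=\sum_{e=uv\in E_t^+}w_e\sum_\ell\psi\big(y(u,\ell)-y(v,\ell)\big)+\sum_u\nu(u)\sum_\ell\psi(y(u,\ell)).$$

**Algorithm 1** ONLINE SMOOTHING (one phase)

```
 1: draw independent Exp(1) variables ξ_ℓ, one for each ℓ ∈ V
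 2: on each time step t do
 3:   compute μ_t, d_t and p_t
 4:   changed ← (t is the first step of the phase) or (X_t(p_t) > κ/8)
 5:   if changed then start a new period at t
 6:   for j = 1, ..., h do
 7:     if changed or δ(σ_j, t) > r_j/16 then
 8:       σ_j ← t;  changed ← true                  // new block
 9:     else if (I_j) is violated then
10:       changed ← true                            // failure
11:     if changed then x^j ← a minimizer of R_t over S_t^j
12:   y_t ← a point of A_t^h nearest to x^h in the μ_t-norm
13:   q_t ← (y_t − 1/(4n))_+
14:   for all u ∈ V do f_t(u) ← argmin_ℓ ξ_ℓ / q_t(u, ℓ)
```

**Algorithm intuition.** The guide is cheap. However, convexity controls only the squares of its steps, so its total movement could be large. The center $x^j$ ignores changes below the scale $r_j$. Updating it moves the output by $O(r_{j-1})$, so we can afford about $1/r_j$ updates at level $j$, up to powers of $L$.

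### 3.1. Bounding the competitive ratio

The output stays within a factor 2 of the guide. Hence two nodes receive the same id only if they are close in $d_t$, and the relaxation pays for the violated negative edges. Each level adds $\kappa$ to the excess, for a total of at most $\beta K$. Together with the allowances, this bounds the expected weight of the cut positive edges by $O(\beta K)$. Appendix D has the details.

### 3.2. Bounding the recourse

The main tool is a repair lemma (Lemma 3). A matrix with small variation on an old graph is close to a matrix with small variation on the current graph, unless a bounded potential has grown. The lemma loses a factor $O(L)$ in variation. Applying it to the centers at every level would therefore lose $L^{\Theta(h)}$.

We apply it instead to the *difference* of two consecutive centers. Within a block the candidate sets shrink, and the centers minimize a uniformly convex function of their edge differences. The difference of two consecutive centers therefore has variation far below $\kappa/L$, with only $O(L^5)$ exceptions per block. Repairing it costs less than $\kappa$.

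Each update of level $j-1$ thus accounts for $O(L^5)$ updates of level $j$, while the scale shrinks by $L^6$. The resulting recurrence contracts. Appendices C and E have the details.

## 4. Lower Bound

The hypercube has many cheap clusterings, and a random one almost never keeps a given distant pair together. Yet every cheap clustering keeps many distant pairs together. The adversary repeatedly penalizes the pairs that the algorithm has chosen.

*Proof of Theorem 2.* Let $D=\lfloor\log_4n\rfloor$, which we may assume is at least 50. Put

$$n_0=2^D,\qquad \varepsilon=\frac1{400c},\qquad T=\lfloor\varepsilon e^{\varepsilon D/4}\rfloor .$$

First the nodes of the hypercube $\{0,1\}^D$ arrive, with its $Dn_0/2$ edges all positive. Then $T$ rounds follow.

At the start of a round, the adversary picks a maximal family of disjoint pairs $(u,v)$ of cube nodes that currently share a cluster and have Hamming distance more than $D/4$. For each pair it releases $D$ new nodes, each with a positive edge to $u$ and a negative edge to $v$. In total there are at most $n_0+TDn_0/2\le n$ nodes.

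*The optimum stays small.* Fix any instance obtained in this way. Select each coordinate independently with probability $\varepsilon$, and cluster the cube by the values of the selected coordinates. Put every other node with its positive neighbor. A cube edge is cut with probability $\varepsilon$, and a negative edge is violated with probability at most $e^{-\varepsilon D/4}$. Hence at all times

$$\mathrm{OPT}_t\le \tfrac12\varepsilon Dn_0+\tfrac12TDn_0e^{-\varepsilon D/4}\le\varepsilon Dn_0 .$$

Call a clustering *cheap* if it costs at most $Dn_0/100$. By Markov's inequality, with probability at least $1/2$ the algorithm's clustering is cheap both at the start and at the end of a given round. Consider a round in which this happens.

*Many pairs are picked.* By the edge-isoperimetric inequality (Harper, 1964; Hart, 1976), at least $|C|(D-\log_2|C|)$ cube edges leave any set $C$ of cube nodes. So at most $n_0/5$ cube nodes lie in clusters that contain at most $2^{0.9D}$ cube nodes.

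In any other cluster, the unpaired cube nodes lie in a Hamming ball of radius $D/4$, by maximality. Such a ball has at most $2^{0.82D}\le 2^{0.9D}/10$ points. Thus at least $0.36\,n_0$ pairs are picked.

*Most pairs are separated.* A pair that shares a cluster at the end of the round costs at least $D$, so there are at most $n_0/100$ such pairs. In each other pair, at least one node has changed its id. This gives at least $n_0/3$ changes in the round.

The expected number of changes among cube nodes is therefore at least $Tn_0/6$. Some node has expected recourse at least $T/6$. □

Some dependence on $W$ in Theorem 1 is also necessary, by a weighted form of the alternation argument of Cohen-Addad et al. (2022). Join two nodes by edges of alternating sign and weights $\lceil 8c\rceil^i$. A $c$-competitive algorithm satisfies the newest edge with probability at least $3/4$. Its expected recourse is therefore $\Omega(\log W/\log(8c))$.

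## Conclusions and Future Work

Correlation clustering on arbitrary weighted graphs can be maintained with polylogarithmic recourse per node, at the best ratio known offline. Two questions remain open. Can a deterministic algorithm achieve the same, which would nearly match Theorem 2? Can a randomized algorithm with unlimited running time achieve a constant ratio with polylogarithmic recourse against an oblivious adversary? A practical algorithm would also need a much smaller exponent than ours.

## A. Preliminaries

The *midpoint gap* of a convex function $F$ at $x,x'$ is

$$\tfrac12F(x)+\tfrac12F(x')-F\big(\tfrac{x+x'}2\big).$$

It is nonnegative and additive in $F$.

**Lemma 1.** *Let $F\le F'$ be convex functions and let $\mathcal S'\subseteq\mathcal S$ be convex sets. Suppose $x$ minimizes $F$ on $\mathcal S$ and $x'$ minimizes $F'$ on $\mathcal S'$. Then the midpoint gap of $F$ at $x,x'$ is at most $\frac12(F'(x')-F(x))$.*

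*Proof.* The midpoint lies in $\mathcal S$, so its $F$-value is at least $F(x)$. Also $F(x')\le F'(x')$. □

**Lemma 2.** *Let $\omega_i\ge0$ and $b_i,b_i'\in[-2,2]$. Let $J$ be the midpoint gap of $b\mapsto\sum_i\omega_i\psi(b_i)$ at $b,b'$. Then*

$$\sum_i\omega_i|b_i-b_i'|\le8\Big(LJ\sum_i\omega_i(|b_i|+|b_i'|)\Big)^{1/2}+2N^{-3}\sum_i\omega_i .$$

*Proof.* Put $g_i=\max\{|b_i|,|b_i'|\}$. The indices with $g_i<N^{-3}$ contribute at most the last term.

For any other index, $g_i^{1/L}\ge1/8$. The function $\psi$ is continuously differentiable, and $\psi''\ge1/(8Lg_i)$ on $[-g_i,g_i]\setminus\{0\}$. So the midpoint gap $J_i$ of $\psi$ at $b_i,b'_i$ is at least $(b_i-b_i')^2/(64Lg_i)$. Equivalently, $|b_i-b_i'|\le8\sqrt{Lg_iJ_i}$. Sum with weights $\omega_i$ and apply Cauchy–Schwarz. □

Now let $w$ be nonnegative edge weights and $\pi$ node weights. Assume that $\pi(u)\ge N^{-2}$ for all $u$, and that $\pi(V)$ plus the total edge weight is at most $N^5$. Let $F(m)=m\ln(N^2m)$. On $[N^{-2},N^5]$ its derivative lies in $[1,5L]$. Define

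$$\Psi(w,\pi)=\min_{\mathcal P}\sum_{C\in\mathcal P}F\big(\pi(C)+w(\partial C)\big),$$

where $\mathcal P$ ranges over the partitions of $V$ and $\partial C$ is the set of edges leaving $C$.

The potential $\Psi$ is nondecreasing in both arguments. The partition $\{V\}$ shows that $0\le\Psi\le5L\,\pi(V)$. It is used only in the analysis. We write $\mathrm{TV}_w$ for variation with respect to the weights $w$.

**Lemma 3 (Repair).** *Let $w\le w'$, where $(w',\pi)$ satisfies the assumptions above. Let $z$ be a matrix whose rows have $\ell_1$-norm at most 4. Then there is a matrix $z'$ with*

$$\mathrm{TV}_{w'}(z')+\|z-z'\|_\pi\le21L\cdot\mathrm{TV}_w(z)+16\big(\Psi(w',\pi)-\Psi(w,\pi)\big).$$

*Proof.* Let $\mathcal P$ attain $\Psi(w',\pi)$, and let $\Gamma$ be the $(w'-w)$-weight of the edges that it cuts. Let $b(u)$ be the $w$-weight of the cut edges at $u$, and put $\alpha=\pi+b$. Then $\alpha(C)=\pi(C)+w(\partial C)$ for each $C\in\mathcal P$. The derivative of $F$ is at least 1, so

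$$\sum_{C\in\mathcal P}F(\alpha(C))\le\Psi(w',\pi)-2\Gamma.\tag{1}$$

We refine $\mathcal P$ at random. Take a Poisson process of rate $1/8$ on $V\times[-4,4]$. Each of its points $(\ell,\theta)$ splits the nodes according to whether $z(u,\ell)>\theta$. Put $\rho_{uv}=\|z(u)-z(v)\|_1\le8$. The process separates $u$ and $v$ with probability

$$1-e^{-\rho_{uv}/8}\in[\rho_{uv}/16,\ \rho_{uv}/8].$$

Let $C_1,C_2,\dots$ be the pieces of $C\in\mathcal P$. Let $\Lambda$ be the total $w$-weight of the newly cut edges, so that $\mathbb E\Lambda\le\mathrm{TV}_w(z)/8$. The derivative of $F$ is at most $5L$, so the refined partition shows that

$$\Psi(w,\pi)\le\sum_{C\in\mathcal P}\sum_iF(\alpha(C_i))+10L\Lambda.\tag{2}$$

Moreover, since $\ln(1/x)\ge1-x$,

$$F(\alpha(C))-\sum_iF(\alpha(C_i))=\sum_i\alpha(C_i)\ln\frac{\alpha(C)}{\alpha(C_i)}\ge\sum_{(u,v)\in C^2}\frac{\alpha(u)\alpha(v)}{\alpha(C)}\,\mathbf 1[u,v\text{ separated}].\tag{3}$$

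Put $H=\sum_{C\in\mathcal P}\sum_{(u,v)\in C^2}\alpha(u)\alpha(v)\rho_{uv}/\alpha(C)$. Combining (1)–(3) and taking expectations gives

$$H+32\Gamma\le20L\cdot\mathrm{TV}_w(z)+16\big(\Psi(w',\pi)-\Psi(w,\pi)\big).\tag{4}$$

Let $z'(u)$ be the $\alpha$-weighted average of the rows of $z$ over the part of $\mathcal P$ containing $u$. By convexity, $\|z-z'\|_\alpha\le H$.

The matrix $z'$ varies only across edges cut by $\mathcal P$, and by at most 8 across each. Use this bound for the weights $w'-w$, and the triangle inequality for the weights $w$. This gives

$$\mathrm{TV}_{w'}(z')\le8\Gamma+\mathrm{TV}_w(z)+\|z-z'\|_b .$$

Therefore $\mathrm{TV}_{w'}(z')+\|z-z'\|_\pi\le8\Gamma+\mathrm{TV}_w(z)+H$, and (4) finishes the proof. □

## B. Properties of the guide

Lemmas 4–11 concern an initial segment of a phase on which

$$\mu_t(V)\le2.\tag{$*$}$$

Lemma 12 then shows by induction that $(*)$ holds throughout the phase.

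Let $M_t=\Phi_t(d_t)$. Since $1\le Z_u\le n$, the functions $\Phi_t$ are nonnegative and nondecreasing in $t$. Hence so is $M_t$. Evaluating $\Phi_t$ at a minimizer of $\mathrm{lp}_t$ gives

$$\mathrm{lp}_t(d_t)\le M_t\le K+K+2K=4K,\qquad\text{and therefore}\qquad\nu(V)\le16\beta K=16L\kappa.\tag{5}$$

**Lemma 4.** *After line 5 we have $X_t(p_t)\le\kappa/8$. There are $O(L^3)$ periods.*

*Proof.* Apply the triangle inequality to the numerator and to the denominator of $p_t$. This gives

$$p_t(v,\ell)\ge e^{-2\beta d_t(u,v)}p_t(u,\ell)\ge(1-2\beta d_t(u,v))\,p_t(u,\ell).$$

So an edge contributes at most $2w_e(2\beta d_t(e)-a_e)_+$ to $X_t(p_t)$. It contributes nothing if $a_e=1$. With the allowances of a period that started at time $s$, we get

$$X_t(p_t)\le4\beta\Big(\sum_{e\in E_s^+}w_e|d_t(e)-d_s(e)|+\sum_{e\in E_t^+\setminus E_s^+}w_ed_t(e)\Big).$$

This is zero for $t=s$, which proves the first claim.

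Suppose the next period starts at time $t$, and put $\Delta=M_t-M_s$. The second sum is at most $\Phi_t(d_t)-\Phi_s(d_t)\le\Delta$. By Lemma 1, Lemma 2 and (5), the first sum is at most $16\sqrt{LK\Delta}+2N^{-2}$. The excess was larger than $\kappa/8$, so

$$\frac K{32L}<\Delta+16\sqrt{LK\Delta}+2N^{-2}.$$

Thus $\Delta=\Omega(K/L^3)$. By (5), this can happen only $O(L^3)$ times. □

**Lemma 5.** *For $s\le t$,*

$$\delta(s,t)\le\mu_t(V)-\mu_s(V)+32L^2(M_t-M_s)/K .$$

*Consequently, the drifts of time intervals with disjoint interiors sum to $O(L^2)$.*

*Proof.* Put $H_u=\sum_\ell\big(\sqrt{p_s(u,\ell)}-\sqrt{p_t(u,\ell)}\big)^2$. The midpoint gap of $\ln Z_u$ at $d_s,d_t$ equals

$$-\ln\sum_\ell\sqrt{p_s(u,\ell)\,p_t(u,\ell)}=-\ln(1-H_u/2)\ge H_u/2 .$$

Lemma 1 now gives $\sum_u\mu_s(u)H_u\le L(M_t-M_s)/K$.

If two numbers satisfy $g>\lambda g'\geq0$, then $\sqrt g-\sqrt{g'}\ge\sqrt g/(16L)$. Hence

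$$g-\lambda g'\le2\sqrt g\,(\sqrt g-\sqrt{g'})\le32L(\sqrt g-\sqrt{g'})^2 .$$

Applying this to each entry proves the inequality. The last claim follows from (5) and $(*)$. □

**Lemma 6.** *Let $s\le t$ and $0\le k<2h$.*

1. *If $y\in B_k(p_t)$, then $\mathrm{dist}_{\mu_s}(y,B_{k+1}(p_s))\le2\delta(s,t)$.*
2. *If $y\in\mathcal Y$, then $\mathrm{dist}_{\mu_t}(y,B_{k+1}(p_t))\le\mathrm{dist}_{\mu_s}(y,B_k(p_s))+4\delta(s,t)$.*

*Proof.* Let $g,g'\geq 0$ and $\lambda^{-k}g\le z\le\lambda^kg$. Then

$$z-\lambda^{k+1}g'\le2(g-\lambda g')_+\qquad\text{and}\qquad\lambda^{-k-1}g'-z\le(g'-\lambda g)_+ .$$

Applied entrywise, this gives part 1.

For part 2, exchange the roles of $p_s$ and $p_t$ and use the triangle inequality. The distance $\mathrm{dist}_{\mu_s}(y,B_{k+1}(p_t))$ then exceeds $\mathrm{dist}_{\mu_s}(y,B_k(p_s))$ by at most twice the last two terms of $\delta(s,t)$. Rows of matrices in $\mathcal Y$ are at distance at most 4. So replacing $\mu_s$ by $\mu_t$ adds at most $4(\mu_t(V)-\mu_s(V))$. □

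## C. Dynamic analysis of the centers

Write $\langle z\rangle_t=\mathrm{TV}_t(z)+\|z\|_\nu$.

**Lemma 7.** *The excess has the following properties.*

1. *$X_t$ is convex, positively homogeneous and subadditive. Within a period it is nondecreasing in $t$.*
2. *$X_t(z)\le\langle z\rangle_t$ for every matrix $z$.*
3. *If $y\in\mathcal Y$ and $X_t(y)\le L\kappa$, then $\mathrm{TV}_t(y)\le33L\kappa$ and $\langle y\rangle_t\le65L\kappa$.*
4. *Let $\Pi$ be the entrywise projection onto $B_k(p_t)$, where $k\le2h$. For all matrices $x,y$,*

$$X_t(\Pi y)\le X_t(y)+\tfrac38\kappa,\qquad\|\Pi y-x\|_{\mu_t}\le\|y-x\|_{\mu_t}+\mathrm{dist}_{\mu_t}(x,B_k(p_t)).$$

*Proof.* Each term of $X_t$ is a nonnegative maximum of linear forms, and within a period new edges only add terms. This gives part 1. Part 2 follows from $(1-a)g-g'\le|g-g'|+a|g|$.

For $g\ge g'\ge0$ we have $g-g'=((1-a)g-g')+ag$. Hence $\mathrm{TV}_t(y)\le X_t(y)+\|y\|_\nu$. By (5), $\|y\|_\nu\le32L\kappa$. This proves part 3.

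Each form $(1-a)g-g'$ is nondecreasing in $g$ and nonincreasing in $g'$. Its value at the entrywise maximum of two matrices is therefore at most its value at the matrix with the larger $g$. Its value at their minimum is at most its value at the matrix with the smaller $g'$. Thus

$$X_t(\max\{y,y'\})\le X_t(y)+X_t(y'),\qquad X_t(\min\{y,y'\})\le X_t(y)+X_t(y').$$

Now $\Pi y=\min\{\max\{y,\lambda^{-k}p_t\},\lambda^kp_t\}$ and $\lambda^{-k}+\lambda^k\le3$. So Lemma 4 gives the first inequality of part 4. The second follows from the entrywise bound $|\Pi y-x|\le|\Pi y-\Pi x|+|\Pi x-x|\le|y-x|+|\Pi x-x|$. □

**Lemma 8.** *The set $\mathcal S_t^j$ is nonempty whenever line 11 uses it. After level $j$ is processed, $(I_j)$ holds.*

*Proof.* We use induction on $j$. The invariant $(I_0)$ holds because $p_t\in\mathcal A_t^0$ and $\|p_t\|_{\mu_t}\le2$.

Let $j\ge1$. After lines 7–8 we have $\delta(\sigma_j,t)\le r_j/16$. Take $y\in\mathcal A_t^{j-1}$ within distance $r_{j-1}$ of $x^{j-1}$. By Lemma 6(1), $y$ is within $\mu_{\sigma_j}$-distance $r_j/8$ of $B_{2j-1}(p_{\sigma_j})$. Thus $y\in\mathcal S_t^j$.

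Next, let $x$ be a candidate at any time $s\le t$ of the current block. Lemma 6(2) gives

$$\mathrm{dist}_{\mu_t}(x,B_{2j}(p_t))\le r_j/4+4\cdot r_j/16=r_j/2.\tag{6}$$

If $x^j$ is recomputed, then by (6) and Lemma 7(4) its projection onto $B_{2j}(p_t)$ lies in $\mathcal A_t^j$ and is within distance $r_j/2$ of it. If $x^j$ is not recomputed, line 9 has verified $(I_j)$. □

Every block lies inside one period. During a block of level $j$, both $x^{j-1}$ and $\sigma_j$ are fixed, while $X_t$, $\mu_t$ and $\mathcal R_t$ can only increase. The convex sets $\mathcal S_t^j$ therefore shrink, and the minimum of $\mathcal R_t$ over them is nondecreasing. Since $\psi(z)\le2|z|$ on $[-2,2]$, Lemma 7(3) shows that this minimum lies in $[0,130L\kappa]$.

For a fixed level $j$, let $w_t$ be the weights of $E_t^+$ and put

$$\pi_t=\nu+\frac\kappa{r_j}\mu_t,\qquad\Psi_t=\Psi(w_t,\pi_t).$$

The bounds on $\kappa$ and $r_h$ in Section 3 ensure that $(w_t,\pi_t)$ satisfies the assumptions of Lemma 3. Within a period $\Psi_t$ is nondecreasing, and by (5)

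$$0\le\Psi_t\le5L\kappa\,(16L+2/r_j).\tag{7}$$

**Lemma 9.** *There is an absolute constant $c_0>0$ with the following property. Let $s<t$ be consecutive times in the same block at which level $j$ computes a center. Let $x$ and $x'$ be the two centers. Then*

$$\mathcal R_t(x')-\mathcal R_s(x)\ge c_0\kappa/L^4\qquad\text{or}\qquad\Psi_t-\Psi_s\ge\kappa/128 .$$

*Proof.* Suppose that both inequalities fail, and put $z=x-x'$.

By Lemma 1, the midpoint gap of $\mathcal R_s$ at $x,x'$ is at most $c_0\kappa/L^4$. Apply Lemma 2 to the terms of $\mathcal R_s$, whose coefficients sum to at most $3nW\le3N$. Together with Lemma 7(3), it yields

$$\langle z\rangle_s\le8\sqrt{L\cdot\frac{c_0\kappa}{L^4}\cdot130L\kappa}+6N^{-2}\le\frac\kappa{200L},$$

provided that $c_0$ is small enough.

Apply Lemma 3 to $z$, with edge weights $w_s\le w_t$ and node weights $\pi_t$. Since $\Psi(w_s,\pi_t)\ge\Psi_s$, we obtain a matrix $z'$ with

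$$\mathrm{TV}_t(z')+\|z-z'\|_\nu+\frac\kappa{r_j}\|z-z'\|_{\mu_t}\le21L\cdot\mathrm{TV}_s(z)+\frac\kappa8 .$$

Adding $\|z\|_\nu$ to both sides and using the triangle inequality gives

$$\langle z'\rangle_t+\frac\kappa{r_j}\|z-z'\|_{\mu_t}\le21L\langle z\rangle_s+\frac\kappa8\le\frac\kappa4 .$$

Let $y=x'+z'$. Parts 1 and 2 of Lemma 7 give $X_t(y)\le(j+\frac38)\kappa$. Also $\|y-x\|_{\mu_t}=\|z'-z\|_{\mu_t}\le r_j/4$.

Project $y$ onto $B_{2j}(p_t)$. By Lemma 7(4) and (6), the projection has excess at most $(j+\frac34)\kappa$ and lies within distance $\frac34r_j$ of $x$. So the old center $x$ still satisfies $(I_j)$ at time $t$. But inside a block a center is recomputed only when $(I_j)$ is violated. This is a contradiction. □

**Lemma 10.** *Level $j$ computes a center $O(L^7/r_j)$ times.*

*Proof.* Call this number $T_j$, and let $T_0=O(L^3)$ be the number of periods. By Lemma 5, level $j$ has at most $T_{j-1}+O(L^2/r_j)$ blocks.

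Every computation other than the first of its block satisfies one of the alternatives of Lemma 9. The first alternative occurs $O(L^5)$ times per block, because the minimum of $\mathcal R_t$ is nondecreasing and at most $130L\kappa$. By (7), the second occurs $O(L^2/r_j)$ times per period. Hence

$$T_j\le O(L^5)\,T_{j-1}+O(L^7/r_j).$$

Since $r_j=r_{j-1}/L^6$ and $L$ is large, this implies $T_jr_j\le\frac12T_{j-1}r_{j-1}+O(L^7)$. The claim follows by induction on $j$. □

Write $x_t^j$ for the center of level $j$ at the end of time step $t$.

**Lemma 11.** *Summing over all steps of the segment after the first,*

$$\sum_t\|x_t^h-x_{t-1}^h\|_{\mu_t}\le L^{14}/2 .$$

*Proof.* Since $x^i$ was last computed, $x^{i-1}$ has not changed and the total node weight has grown by at most $r_i/16$. Hence $\|x_t^i-x_t^{i-1}\|_{\mu_t}\le2r_{i-1}+r_i/4\le3r_{i-1}$. Summing over $i\ge j$ gives

$$\|x_t^h-x_t^{j-1}\|_{\mu_t}\le4r_{j-1}.\tag{8}$$

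Let $j$ be the smallest level recomputed at time $t$. If $j\ge2$, then $x^{j-1}$ is unchanged and $\mu_t(V)-\mu_{t-1}(V)\le r_{j-1}/16$. Using (8) at times $t-1$ and $t$, we get

$$\|x_t^h-x_{t-1}^h\|_{\mu_t}\le9r_{j-1}.$$

For $j=1$ this also holds, because the left side is at most 8. By Lemma 10, the whole sum is at most

$$\sum_{j=1}^h9T_jr_{j-1}=O(hL^{13})=O(L^{14}/\log L),$$

which is at most $L^{14}/2$ for large $L$. □

**Lemma 12.** *Condition $(*)$ holds throughout the phase. During the phase, each row of $x^h$ travels an $\ell_1$-distance of at most $L^{14}\log_2(2n)$.*

*Proof.* Let $g_t(u)=\frac1n2^{m_t(u)/L^{14}}$. Then $\mu_t\le g_t\le2\mu_t$, and $g_t(V)=1$ at the start of the phase.

A row moves by at most 4 in one step, and $2^\theta-1\le\theta$ for $\theta\in[0,1]$. Therefore

$$g_{t+1}(V)-g_t(V)\le2L^{-14}\|x_t^h-x_{t-1}^h\|_{\mu_t}.$$

If $(*)$ holds up to time $t$, Lemma 11 gives $g_{t+1}(V)\le2$. So $(*)$ also holds at time $t+1$. Finally, $g_{t+1}(u)\le2$ is the claimed bound on the distance travelled by row $u$. □

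## D. Bound the competitive ratio

Since $p_t/2\le y_t\le2p_t$, every row of $y_t$ sums to at least $1/2$. Hence every row of $q_t$ sums to at least $1/4$. For an input fixed in advance, these matrices do not depend on the variables $\xi_\ell$.

The next lemma is the standard property of exponential clocks. We include the proof for unnormalized vectors.

**Lemma 13.** *Let $q,q'$ be nonnegative vectors, each of sum at least $1/4$. The minimizers of $\xi_\ell/q_\ell$ and of $\xi_\ell/q'_\ell$ differ with probability at most $4\|q-q'\|_1$.*

*Proof.* Let $\underline q$ and $\overline q$ be the entrywise minimum and maximum of the two vectors. If $\xi_\ell/\underline q_\ell<\xi_k/\overline q_k$ for all $k\ne\ell$, then both minimizers equal $\ell$. This event has probability

$$\frac{\underline q_\ell}{\underline q_\ell+\sum_{k\ne\ell}\overline q_k}\ge\frac{\underline q_\ell}{\|\overline q\|_1}.$$

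These events are disjoint for different $\ell$. So the minimizers differ with probability at most $1-\|\underline q\|_1/\|\overline q\|_1=\|q-q'\|_1/\|\overline q\|_1$. □

**Theorem D.1.** *At every time, $\mathbb E[\mathrm{cost}(f_t)]=O(\log n)\cdot\mathrm{LP}_t$.*

*Proof.* Before the first phase the cost is zero. In a phase, $y_t\in\mathcal A_t^h$, so $X_t(y_t)\le L\kappa$. The map from $y_t$ to $q_t$ is entrywise 1-Lipschitz. By Lemma 13 and Lemma 7(3), the expected weight of the cut positive edges is at most $4\,\mathrm{TV}_t(y_t)\le132\beta K$.

If $f_t(u)=\ell$, then $y_t(u,\ell)>1/(4n)$. It follows that

$$e^{-\beta d_t(u,\ell)}\ge p_t(u,\ell)>\frac1{8n},$$

and so $d_t(u,\ell)<1/4$. Every negative edge $e$ inside a cluster therefore has $d_t(e)<1/2$. By (5), these edges weigh at most $2\,\mathrm{lp}_t(d_t)\le8K$ in total. The theorem follows because $K<2\,\mathrm{LP}_t$ and $\beta=O(\log n)$. □

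## E. Bound the recourse

**Theorem E.1.** *Every node has expected recourse $O(L^{16})$.*

*Proof.* Fix a node $u$ and a phase. By $(I_h)$ and $\mu_t(u)\ge1/n$, we have $\|y_t(u)-x_t^h(u)\|_1\le nr_h$ at every time. There are at most $W$ time steps. By Lemma 12, the row $y_t(u)$ therefore travels a total distance of at most

$$L^{14}\log_2(2n)+2Wnr_h=O(L^{15}).$$

The row $q_t(u)$ travels no farther. By Lemma 13, the expected number of changes of $f_t(u)$ inside the phase is $O(L^{15})$.

There are at most $L+1$ phases, and the start of each causes at most one further change. At most $\log_2n$ changes occur before the first phase. □

**Running time.** Each time step solves $O(h)$ convex programs of polynomial size. Their feasible sets have polynomial-size linear descriptions, and each test of $(I_j)$ is a linear program.

We described the algorithm with exact minimizers. To implement it, solve the programs with the ellipsoid method to additive error $\iota=N^{-C}$, for a large constant $C$. Round the guides, allowances and centers down to multiples of $\iota$.

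The norms, excesses, drifts and objectives above are $N^{O(1)}$-Lipschitz in these entries, and there are at most $N$ time steps. So every inequality in the analysis, including Lemma 1 and the telescoping sums, changes by at most $N^{O(1)}\iota$. All thresholds are at least $N^{-O(1)}$, and the proofs of Lemmas 8 and 9 leave slack $\Omega(\kappa)$ in excess and $\Omega(r_j)$ in distance. For large $C$, only the hidden constants change. The variables $\xi_\ell$ are sampled to the precision needed for the comparisons in line 14.

Together with Theorems D.1 and E.1, this proves Theorem 1. □
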